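# When Is a Shadow Variable Decision Safe? Monotone Violations under One-sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are recorded only for approved applicants, the value of a decision rule can be identified from a shadow variable, a covariate that is independent of past approvals given the outcome. This independence fails in a predictable direction if the past decision-maker favored applicants whose shadow variable looked good, or acted on a forecast of the outcome. We ask whether the shadow variable correction then errs on the side of caution. For binary outcomes it does. For outcomes with informative tails, it does if and only if the centered payoff is a positive mixture of finite-difference scores. In a location model, the correction is therefore safe for all applicants exactly when the residual is infinitely divisible, if the shadow variable ranges over the line, and exactly when it is Gaussian, if the range is compact. We also find the sharp identified set for the outcome distribution of rejected applicants, whether or not the shadow variable model fits. In exponential families it is given by a Laplace transform order, and the worst-case default probability equals a Chernoff bound.

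## 1 Introduction

A lender learns how a loan performs only if the loan is granted. Past approvals typically used unrecorded information, so approved applicants do not represent rejected applicants with the same covariates. Anonymous (n.d.) addresses this with a shadow variable (SV): a covariate $Z$ that predicts the outcome and is independent of approval given the outcome and the other covariates. Under a completeness condition, the value of every decision rule is then identified, and an optimal rule can be learned.

The SV assumption comes from survey nonresponse, where respondents know the answer they withhold. A decision problem differs in two ways. The decision-maker profits from predicting the outcome, and so has a reason to use $Z$ (see also Bücker, 2026). Also, the decision precedes the outcome, so it can respond only to a forecast. We show that both effects point the same way: among applicants with the same eventual outcome, those with a better $Z$ were approved more often. The violation can be invisible in the observed data.

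This raises a question about the learned rule. *If the assumption fails in this direction, does the SV rule merely turn away some good applicants, or can it approve bad ones?* The closest earlier result is by D'Haultfœuille (2010), who introduced this monotone relaxation. He bounded population means of those functions of the outcome that are regressions of an increasing function of $Z$. A decision rule needs a bound at each value of $Z$, and his condition fails for threshold rules even in the Gaussian model (Appendix A).

We make four contributions. **First**, we characterize the identified set for the outcome law of rejected applicants at each covariate value, with and without monotonicity of approval in the outcome. **Second**, we give a necessary and sufficient condition on the observed law for the SV answer to be a lower bound. When the condition fails, arbitrarily small violations make the answer too optimistic. **Third**, we solve this condition for exponential and location families, which yields a characterization of infinite divisibility. **Fourth**, we derive closed-form sharp bounds for binary and exponential-family outcomes that apply even when the data reject the SV model. These are identification results; we do not study efficient estimation of the new bounds.

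## 2 Preliminaries

Let $A\in\{0,1\}$ indicate approval, and let $Y=Y(1)$ be the outcome under approval, observed only when $A=1$. The covariates are $\mathbf X=(\mathbf U,Z)$ with $Z\in\mathcal Z\subseteq\mathbb R$. Given a payoff function $\tau$, a rule $\pi(\mathbf X)\in[0,1]$ has value
$$V_1(\pi)=\mathbb E\{\tau(Y)\pi(\mathbf X)\}.$$
Anonymous (n.d.) takes $\tau(y)=y$. We work conditionally on $\mathbf U=\mathbf u$ and suppress $\mathbf u$, on which every object below may depend.

The data identify the approval rate $w(z)\in(0,1)$, the rejection odds $o(z)=\{1-w(z)\}/w(z)$, and the density $f_z$ of $Y$ given $Z=z$ and $A=1$. Write
$$Th(z)=\int h(y)f_z(y)\,dy,$$
with sums in place of integrals for discrete outcomes.

Let $\varphi(z,y)=\mathbb P(A=1\mid Z=z,Y=y)\in(0,1]$. We describe this mechanism by its rejection odds $r_z(y)=1/\varphi(z,y)-1$. By Bayes' rule, a function $r\ge0$ generates the observed law exactly when
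$$Tr_z(z)=o(z)\qquad\text{for every }z\in\mathcal Z. \tag{1}$$
The outcome law of rejected applicants and the expected payoff given $Z=z$ are then
$$\nu_z(dy)=\frac{r_z(y)f_z(y)}{o(z)}\,dy,\qquad \mu_r(z)=w(z)\,T\{\tau(1+r_z)\}(z). \tag{2}$$

An *SV fit* is a solution $r^*(y)\ge0$ of (1) that does not depend on $z$. Completeness makes it unique when it exists. Write $\mu^*=\mu_{r^*}$ and $V^*(\pi)=\mathbb E\{\mu^*(\mathbf X)\pi(\mathbf X)\}$. The SV method estimates $V^*$, and its optimal rule approves when $\mu^*>0$. We replace the SV assumption by the following.

**Assumption 2.1** *For every $y$, $\varphi(z,y)$ is nondecreasing in $z$.*

Call $r$ *admissible* if it satisfies (1) and is nonincreasing in $z$. Call it *doubly monotone* if it is also nonincreasing in $y$. Assumption 2.1 allows direct favorable use of $Z$. It also allows selection on a latent quality $Q$, whatever the relation between $Q$ and $Y$.

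**Proposition 2.2** *Suppose that $A$, $Y$ and $Z$ are independent given a real variable $Q$, that $\mathbb P(A=1\mid Q)$ is positive and nondecreasing, and that the density of $Z$ given $Q$ has increasing likelihood ratios. Then Assumption 2.1 holds.*

Such selection need not be detectable. Let $\mathbb P(A=1\mid Q,Z)=1/(1+e^{-\alpha-\beta Q})$ and $Y=Q+\varepsilon$, where $\varepsilon$ is an independent mean-zero shock with all exponential moments. Then $r^*(y)=e^{-\alpha-\beta y}/\mathbb Ee^{-\beta\varepsilon}$ satisfies $\mathbb E\{Ar^*(Y)\mid Q,Z\}=\mathbb P(A=0\mid Q,Z)$, so a logistic SV model fits exactly. Yet for $\tau(y)=y$ the same calculation gives
$$\mu^*(z)-\mathbb E(Y\mid Z=z)=\{1-w(z)\}\,\frac{\mathbb E(\varepsilon e^{-\beta\varepsilon})}{\mathbb Ee^{-\beta\varepsilon}}.$$
For $\beta>0$ and a nondegenerate shock, this bias is negative. Our question is when its sign is guaranteed.

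## 3 Identification and Safety

This section describes what Assumption 2.1 identifies, and then determines when the SV answer is the worst case.

**Assumption 3.1** *(i) $\mathcal Z=[z_-,z_+]$ with $z_-<z_+$. The functions $o$ and $z\mapsto f_z(y)$ are continuously differentiable, and $\bar f=\sup_z(f_z+|\partial_zf_z|)$ satisfies $\int(1+|\tau|)\bar f<\infty$.*

*(ii) For every $\lambda>0$ there are bounded functions $\chi_+,\chi_-\ge0$ such that, on $\mathcal Z$,*
$$T\chi_\pm>0,\qquad(\log T\chi_+)'>\lambda,\qquad(\log T\chi_-)'<-\lambda .$$

Part (ii) says that some outcomes, however rare, are arbitrarily strong evidence about $Z$. Appendix B verifies it for two families.

- **(E)** $f_z(y)=b(y)e^{zy-\kappa(z)}$, where $b>0$ on $\mathbb R$ and $\kappa$ is finite on a neighborhood of $\mathcal Z$. Any natural parameter that is strictly increasing in the SV can be taken as $z$.
- **(L)** $f_z(y)=g(y-z)$, where $g$ is a mean-zero $C^1$ density with all exponential moments and $\int(1+|y|)\sup_{|s|\le1}(g+|g'|)(y-s)\,dy<\infty$.

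The first two theorems need neither completeness nor an SV fit. Fix $z_0\in\mathcal Z$.

**Theorem 3.2** *Under Assumption 3.1, the laws $\nu_{z_0}$ generated by admissible mechanisms form a dense subset, in total variation, of the set of probability laws $\nu\ll f_{z_0}$ satisfying*
$$\int\frac{f_z(y)}{f_{z_0}(y)}\,\nu(dy)\le\frac{o(z)}{o(z_0)}\qquad\text{for all }z<z_0. \tag{3}$$

Thus, up to closure, applicants with a better SV than $z_0$ impose no restriction. The mechanisms in the proof need not be monotone in $y$. If that is required too, the identified set has a different exact description.

**Theorem 3.3** *Let $\mathcal Z\subseteq\mathbb R$ be arbitrary. Suppose that the $f_z$ are positive on a common set and that $f_{z'}/f_z$ is nondecreasing for $z<z'$. Let $h\ge0$ be nonincreasing with $Th(z_0)=o(z_0)$. Then $h=r_{z_0}$ for some doubly monotone $r$ if and only if:*

*(a) $Th\le o$ below $z_0$ and $Th\ge o$ above $z_0$; and*

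*(b) each of the following functions is nonincreasing:*
$$c_-(z)=\max\{c\ge0:T(h\vee c)(z)=o(z)\},\qquad z<z_0,$$
$$c_+(z)=\min\{c\in[0,\infty]:T(h\wedge c)(z)=o(z)\},\qquad z>z_0.$$

So it suffices to consider decision-makers who start from an SV mechanism, cap the approval probability below $z_0$, and put a floor under it above $z_0$.

We now turn to the main question. Let $\mathcal H=L^1\{(1+|\tau|)\bar f\,dy\}$, which contains all bounded functions. An SV fit $r^*\in\mathcal H$ is **safe at $z_0$** if $\mu_r(z_0)\ge\mu^*(z_0)$ for every admissible $r$ with $r_{z_0}\in\mathcal H$. Define
$$\Delta_z=\frac{f_z-f_{z_0}}{z-z_0}\quad(z\ne z_0),\qquad\Delta_{z_0}=\partial_zf_z|_{z=z_0}.$$
The ratios $\Delta_z/f_{z_0}$ are the finite-difference scores of Chapman & Robbins (1951).

**Theorem 3.4** *Suppose that Assumption 3.1 holds and that $r^*\in\mathcal H$ is a positive continuous SV fit. The fit is safe at $z_0$ if and only if there is a finite nonnegative measure $K$ on $\mathcal Z$ with*
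$$\{\tau(y)-T\tau(z_0)\}f_{z_0}(y)=\int_{\mathcal Z}\Delta_z(y)\,K(dz)\qquad\text{for almost every }y. \tag{4}$$
*If (4) fails, there are admissible mechanisms $r>0$, arbitrarily close to $r^*$ in the uniform norm, with $\mu_r<\mu^*$ on a neighborhood of $z_0$. If $r^*$ has a continuous negative derivative, they can be taken doubly monotone.*

Condition (4) involves only the payoff and the outcome law among the approved. It does not involve approval rates or the strength of selection. When it fails, subtracting a suitable constant cost from $\tau$ makes the SV rule approve a whole interval of applicants whose expected payoff is negative. The last sentence of the theorem shows that assuming better applicants were approved more often does not prevent this.

**Theorem 3.5** *Assume the conditions of Theorem 3.4 in parts (i) and (ii).*

*(i) In family (E), the fit is safe at $z_0$ if and only if, almost everywhere,*
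$$\tau(y)=c+\int\frac{e^{sy}-1}{s}\,\Lambda(ds)$$
*for a constant $c$ and a finite nonnegative measure $\Lambda$ on $\mathcal Z-z_0$. The integrand is $y$ at $s=0$. The fit is safe at every $z_0$ if and only if $\tau$ is almost everywhere affine and nondecreasing.*

*(ii) In family (L) with $\tau(y)=y$, the fit is safe at $z_0$ if and only if $g$ is infinitely divisible with Lévy measure concentrated on $\mathcal Z-z_0$. It is safe at every $z_0$ if and only if $g$ is Gaussian.*

*(iii) In family (L) with $\tau(y)=y$ and $\mathcal Z=\mathbb R$, let $r^*$ be an SV fit bounded away from zero and infinity. Then $\mu_r\ge\mu^*$ everywhere, for every bounded admissible $r$, if and only if $g$ is infinitely divisible.*

In family (E), then, the SV answer is a lower bound for the expected outcome. It is nowhere a guaranteed lower bound for the capped payoff $\min(Y,c)$ or for the probability that $Y>c$, because these payoffs are not analytic. In family (L), a bounded residual is never infinitely divisible, so even the expected outcome can be overstated at any $z_0$.

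## 4 Safe Decision Evaluation and Learning

Where the fit is safe, existing SV estimators need no modification. Let $V^{\rm NUC}(\pi)=\mathbb E[\pi(\mathbf X)\,\mathbb E\{\tau(Y)\mid\mathbf X,A=1\}]$ be the value computed under no unmeasured confounding. In the next result, mechanisms range over the class for which safety holds, and values are assumed finite.

**Proposition 4.1** *Suppose the SV fit is safe at almost every covariate value. Then $V^*(\pi)$ is the minimum of $V_1(\pi)$ over admissible mechanisms, for every $\pi$. If $\widehat\pi$ maximizes an estimator $\widehat V$ over a class $\Pi$, then*
$$V_1(\widehat\pi)\ge\sup_{\pi\in\Pi}V^*(\pi)-2\sup_{\pi\in\Pi}|\widehat V(\pi)-V^*(\pi)|.$$
*If also $\tau$ is nondecreasing, $r^*$ is nonincreasing and the $f_z$ have increasing likelihood ratios, then the identified set for $V_1(\pi)$ under double monotonicity is $[V^*(\pi),V^{\rm NUC}(\pi)]$.*

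The observed law is the same under $r$ and $r^*$. Any guarantee for $\widehat V$ proved under the SV model therefore holds with target $V^*$, and the learned rule estimates a maximin rule. We next allow the SV model to be rejected by the data, in two scenarios.

**Scenario I: binary outcomes.** Let $Y\in\{0,1\}$ and $\tau(1)>\tau(0)$. Let $Z$ have levels $z_1<\dots<z_J$ with $J\ge2$, and suppose that $p_j=f_{z_j}(1)\in(0,1)$ is strictly increasing. Put
$$t_j=\frac{p_j}{1-p_j},\qquad v_j=\frac{o(z_j)}{1-p_j},\qquad s_j=\frac{v_{j+1}-v_j}{t_{j+1}-t_j}.$$
Here $s_j$ is the SV solution for $r^*(1)$ using only levels $j$ and $j+1$. Let $\bar s_j=\max(0,s_j,\dots,s_{J-1})$ for $j<J$, and let $\bar s_J=0$. Define
$$\underline x_1=\bar s_1,\qquad\underline x_{j+1}=\max\Big\{\bar s_{j+1},\ \frac{v_{j+1}-v_j+t_j\underline x_j}{t_{j+1}}\Big\}.$$

**Theorem 4.2** *An admissible mechanism exists if and only if $t_J\underline x_J\le v_J$. In that case*
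$$\mathbb P(Y=1\mid Z=z_j)\ge w(z_j)\,p_j\,(1+\underline x_j),$$
*and one admissible mechanism attains all $J$ bounds. If an SV fit exists, it is that mechanism.*

The maximin rule in any class is therefore found by treating these bounds as the true success probabilities. Restricting to two levels shows that, when $f_z(1)$ is strictly increasing, a binary SV fit is safe for any range $\mathcal Z$ with at least two points.

**Scenario II: continuous outcomes.** In family (E), define the identified function $\Psi(z)=\log o(z)+\kappa(z)$. Condition (3) becomes
$$\int e^{-(z_0-z)y}\,\nu(dy)\le e^{\Psi(z)-\Psi(z_0)}\qquad(z<z_0). \tag{5}$$
If an SV fit exists, the right side is the Laplace transform of the fitted law. The true law then dominates the fitted law in the Laplace transform order (Shaked & Shanthikumar, 2007), over the available range of arguments.

**Theorem 4.3** *In family (E), every admissible mechanism satisfies*
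$$\mathbb E(Y\mid Z=z_0,A=0)\ \ge\ \underline m(z_0):=\sup_{z<z_0}\frac{\Psi(z_0)-\Psi(z)}{z_0-z}, \tag{6}$$
$$\mathbb P(Y\le c\mid Z=z_0,A=0)\ \le\ \inf_{z\le z_0}e^{(z_0-z)c+\Psi(z)-\Psi(z_0)}. \tag{7}$$
*Suppose $z_0$ is interior to $\mathcal Z$. Under Assumption 3.1, neither bound can be improved. If an SV fit exists, $\underline m(z_0)$ equals its fitted mean $\Psi'(z_0)$.*

For $\tau(y)=y$, consider the rule that approves when
$$w(z)\kappa'(z)+\{1-w(z)\}\,\underline m(z)\ge0 .$$
Under the conditions for sharpness, it approves exactly those applicants whose expected payoff is nonnegative under every admissible mechanism. It requires no model for $\varphi$ and no solution of an integral equation.

Sharpness in Theorem 4.3 is pointwise in $z_0$ and refers to Assumption 2.1 alone. Under double monotonicity the bounds remain valid, and the exact set is given by Theorem 3.3.

## 5 Examples

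The following examples are exact calculations.

### 5.1 Gaussian Outcomes

In the learning experiment of Anonymous (n.d.), $Y$ given $\mathbf X$ is normal with variance $\sigma^2$, and the SV enters its mean through $2X_3^2$. The approved outcomes belong to family (E) with $z=2X_3^2/\sigma^2$. By Theorem 4.3, the SV value is the worst-case value of every rule over all mechanisms that generate the same observed law and favor larger $X_3^2$.

Default probabilities behave differently. Let $f_z$ be the $N(z,1)$ density and let $r^*(y)=e^{-\alpha-\beta y}$. The fitted law of rejected outcomes is $N(t,1)$ with $t=z_0-\beta$. If $z_-\le\beta<z_0<z_+$, the worst-case mean is $t$, while the worst-case probability that $Y\le0$ is $e^{-t^2/2}$. At $t=2$, the SV fit reports a default probability of 2.3%, and the sharp bound is 13.5%.

### 5.2 An SV Rule That Loses Money

Let $Y\in\{0,1,2\}$ and $\tau(y)=y-1.1$, with the following laws and mechanisms.

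| $z$ | $16f_z$ | $16\,o(z)$ | $r^*$ | true $r_z$ |
|---|---|---|---|---|
| 1 | (9, 6, 1) | 100 | (9, 3, 1) | (7, 6, 1) |
| 2 | (4, 8, 4) | 64 | (9, 3, 1) | (6, 5, 0) |
| 3 | (1, 6, 9) | 36 | (9, 3, 1) | (6, 5, 0) |

Both mechanisms satisfy (1). The $f_z$ are complete and have increasing likelihood ratios. The SV fit is exactly logistic, and the true mechanism is doubly monotone. The SV rule approves only $z=3$, where it reports a payoff of $60/52-1.1\approx0.054$. The true payoff there is $54/52-1.1\approx-0.062$. The guarantee for binary outcomes thus fails with three outcome levels.

## References

Rebecca Andridge and Roderick Little. Proxy pattern-mixture analysis for survey nonresponse. *Journal of Official Statistics*, 27:153–180, 2011.

Anonymous. A shadow variable approach to causal decision making with one-sided feedback. Manuscript, n.d.

Benjamin Arras and Christian Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*. Springer, 2019.

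Patrick Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.

Michael Bücker. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

Douglas Chapman and Herbert Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

Hongyu Chen, David Simchi-Levi, and Ruoxuan Xiong. AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061, 2026.

Jian Chen, Zhehao Li, and Xiaojie Mao. Learning with selectively labeled data from multiple decision-makers. arXiv:2306.07566, 2023.

Philippe Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny*, 10, 1965.

Xavier D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154:1–15, 2010.

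Nathan Kallus and Angela Zhou. Confounding-robust policy improvement. *Advances in Neural Information Processing Systems*, 31, 2018.

Samuel Karlin and Herman Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27:272–299, 1956.

Wei Li, Wang Miao, and Eric Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

Roderick Little. A class of pattern-mixture models for normal incomplete data. *Biometrika*, 81:471–483, 1994.

Charles Manski and John Pepper. Monotone instrumental variables: with an application to the returns to schooling. *Econometrica*, 68:997–1010, 2000.

Tsuyoshi Nakamura. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 77:127–137, 1990.

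Moshe Shaked and J. George Shanthikumar. *Stochastic Orders*. Springer, 2007.

## A Related Work

**Monotone relaxations.** Replacing an exclusion restriction by an inequality follows Manski & Pepper (2000). For SVs, both monotonicity conditions used here are due to D'Haultfœuille (2010). He obtains the ignorability upper bound, which reappears in Proposition 4.1. He also proves $\mathbb E\tau(Y)\ge\mathbb E\psi(Z)$ whenever $\tau(Y)=\mathbb E\{\psi(Z)\mid Y,A=1\}$ for an increasing $\psi$. Applied to two levels of $Z$, this gives the two-level comparison underlying Theorem 4.2.

One could try to evaluate a deterministic rule by applying his bound to the applicants it approves. In family (E) on a compact range, let $\rho(z)=\pi(z)p(z\mid A=1)e^{-\kappa(z)}$. His equation becomes $\int\psi\rho\,e^{zy}dz=y\int\rho\,e^{zy}dz$, that is, $\psi\rho=-\rho'$ as distributions. It has no solution when $\rho$ jumps at a threshold. To our knowledge, the identified sets in Theorems 3.2 and 3.3, the equivalences in Theorems 3.4 and 3.5, and the sharp formulas in Theorems 4.2 and 4.3 are new.

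**Other departures from the SV model.** Little (1994) and Andridge & Little (2011) interpolate between ignorable and outcome-dependent nonresponse in normal models. Li et al. (2023) drop completeness but retain exclusion. Chen et al. (2026) give linear programming bounds for discrete outcomes, together with a sensitivity analysis. Bücker (2026) studies weak SVs and argues that a characteristic used by an optimizing selector cannot satisfy exclusion. Kallus & Zhou (2018) and Chen et al. (2023) learn robust rules under bounded confounding and with instruments, respectively.

**Techniques.** The correction after Proposition 2.2 is a standard measurement-error device (Nakamura, 1990). In family (L), identity (4) is the known covariance identity for infinitely divisible laws (Arras & Houdré, 2019); our contribution is its equivalence to safety. Deriving a Lévy-type representation from a sign condition parallels the positive maximum principle of Courrège (1965).

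## B Auxiliary Derivations

**Notation.** Put
$$Dh(z)=\int h\Delta_z\,dy,\qquad\ell(h)=\int h\,\{\tau-T\tau(z_0)\}f_{z_0}\,dy .$$
Thus $Dh$ is the difference quotient of $Th$ at $z_0$. Both $D$ and $\ell$ annihilate constants. Under Assumption 3.1(i) we have $|\Delta_z|\le\bar f$, and dominated convergence shows that $T:\mathcal H\to C^1(\mathcal Z)$, $D:\mathcal H\to C(\mathcal Z)$ and $\ell:\mathcal H\to\mathbb R$ are well defined and continuous. By Fubini's theorem, (4) is equivalent to
$$\ell(h)=\int Dh\,dK \tag{8}$$
for all $h\in\mathcal H$. It suffices to check this for $h\in C_c^\infty$.

**Verification of Assumption 3.1(ii).** In family (E), $(\log T\chi)'(z)+\kappa'(z)$ is the mean of the law proportional to $\chi f_z$. So the indicators of $[N,N+1]$ and $[-N-1,-N]$ work for large $N$.

In family (L), take $\chi_\pm(y)=\min(e^{\pm2\lambda y},N)$ and let $\varepsilon\sim g$. Then $T\chi_\pm(z)=\mathbb E\chi_\pm(z+\varepsilon)$ has derivative $\mathbb E\chi_\pm'(z+\varepsilon)$. By dominated convergence, $(\log T\chi_\pm)'\to\pm2\lambda$ uniformly on compact sets as $N\to\infty$. These $\chi_\pm$ are monotone.

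The following lemma extends a perturbation at one covariate value to a monotone perturbation that leaves the observed law unchanged.

**Lemma B.1** *Under Assumption 3.1, let $h$ be bounded and put $H=Th$. Suppose $H(z_0)=0$ and $Dh>0$ on $\mathcal Z$. For sufficiently large $\lambda$, and any $\chi_\pm$ as in Assumption 3.1(ii), define*
$$d_z(y)=h(y)-\frac{H(z)}{T\chi(z)}\chi(y),\qquad\chi=\begin{cases}\chi_+,&z\le z_0,\\ \chi_-,&z>z_0.\end{cases}$$
*Then $d$ is bounded, continuous and nonincreasing in $z$, with $d_{z_0}=h$ and $Td_z(z)=0$ for all $z$.*

*Proof.* We have $H'(z_0)>0$, and elsewhere $H$ has the sign of $z-z_0$. By compactness, $H'+\lambda|H|>0$ on $\mathcal Z$ for large $\lambda$. On each side of $z_0$, the choice of $\chi$ gives
$$\Big(\frac H{T\chi}\Big)'=\frac{H'-H(\log T\chi)'}{T\chi}\ge\frac{H'+\lambda|H|}{T\chi}>0 .$$
The two definitions agree at $z_0$ because $H(z_0)=0$. The remaining claims follow from the formula. □

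## C Technical Proofs

### C.1 Proof of Proposition 2.2

Given $(Z,Y)=(z,y)$, the law of $Q$ is proportional to $p(z\mid q)\,\mathbb P(dq\mid Y=y)$. It increases with $z$ in likelihood ratio order, and hence stochastically. The probability $\varphi(z,y)$ is the mean of the nondecreasing function $\mathbb P(A=1\mid Q)$ under this law. □

### C.2 Proof of Theorem 3.2

If $r$ is admissible and $z<z_0$, then
$$o(z_0)\int\frac{f_z}{f_{z_0}}\,d\nu_{z_0}\le Tr_{z_0}(z)\le Tr_z(z)=o(z).$$

Conversely, let $\nu$ satisfy (3). Choose $h\ge0$, vanishing where $f_{z_0}=0$, with $\nu(dy)=hf_{z_0}\,dy/o(z_0)$. Then $Th\le o$ on $[z_-,z_0]$, with equality at $z_0$.

Put $h_1=(1-\eta)(h\wedge N)$ with $0<\eta<1$. Since $Th_1$ is continuous, $Th_1<o$ on $\mathcal Z\cap(-\infty,z_0+\delta]$ for some $\delta>0$. Let $a$ be a nonincreasing $C^1$ function equal to one up to $z_0$ and to zero from $z_0+\delta$ on. Then $v=o-a\,Th_1$ is positive and $C^1$ on $\mathcal Z$. Choose $\chi_+$ with $(\log T\chi_+)'>\max(\log v)'$, and set
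$$r_z(y)=a(z)h_1(y)+\frac{v(z)}{T\chi_+(z)}\,\chi_+(y).$$
Both coefficients are nonnegative and nonincreasing, and (1) holds. So $r$ is admissible. Finally,
$$\int|r_{z_0}-h|f_{z_0}\le T(h-h_1)(z_0)+v(z_0)=2\,T(h-h_1)(z_0),$$
which tends to zero as $\eta\to0$ and $N\to\infty$. □

### C.3 Proof of Theorem 3.3

Under (a), the levels $c_\pm$ exist by continuity and monotonicity in $c$. If (b) also holds, take $r_z=h\vee c_-(z)$ below $z_0$, $r_{z_0}=h$, and $r_z=h\wedge c_+(z)$ above $z_0$. This mechanism is doubly monotone.

Conversely, let $r$ be doubly monotone with $r_{z_0}=h$. Condition (a) follows from (1). For (b) we use the single-crossing argument of Karlin & Rubin (1956). Suppose $k\le0$ on a lower set $B$ of outcomes, $k\ge0$ off $B$, and $Tk(z)=0$. Then, whenever the integral exists, $Tk(z')\ge0$ for $z'>z$ and $Tk(z')\le0$ for $z'<z$. Indeed, $k\,(f_{z'}/f_z-a)$ has constant sign when $a$ separates the values of the ratio on $B$ from its values off $B$. If either set is empty, then $k=0$ almost everywhere.

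Let $z_0<z<z'$ and $c=c_+(z)$, which we may assume finite. Put $k=h\wedge c-r_z$ and $B=\{r_z>c\}$. Since $r_z\le h$, the function $k$ has the required signs, and $Tk(z)=0$. Also $Tr_z(z')\le Tr_z(z)<\infty$, because $r_z$ is nonincreasing in $y$. Hence
$$T(h\wedge c)(z')\ge Tr_z(z')\ge Tr_{z'}(z')=o(z'),$$
so $c_+(z')\le c$.

Now let $z'<z<z_0$ and $c=c_-(z)$. Put $k=h\vee c-r_z$ and $B=\{r_z>c\}$. The inequalities $h\le r_z\le r_{z'}$ give the required signs and integrability. Hence $T(h\vee c)(z')\le Tr_z(z')\le o(z')$, so $c_-(z')\ge c$. □

### C.4 Proof of Theorem 3.4

*Sufficiency.* Let $r$ be admissible and put $h=r_{z_0}-r^*\in\mathcal H$. By (1), $Th\le0$ below $z_0$, $Th(z_0)=0$, and $Th\ge0$ above $z_0$. So $Dh\ge0$, including at $z_0$ by continuity. By (2) and (8),
$$\mu_r(z_0)-\mu^*(z_0)=w(z_0)\,\ell(h)=w(z_0)\int Dh\,dK\ge0 .$$

*Necessity.* Suppose (4) fails. We first show that some $h\in\mathcal H$ satisfies
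$$Dh>0\ \text{on }\mathcal Z,\qquad\ell(h)<0. \tag{9}$$

Suppose not. Since $D\chi_+>0$, adding small multiples of $\chi_+$ shows that $\ell(h)\ge0$ whenever $Dh\ge0$. Applying this to $\pm h$ shows that $\ell$ vanishes on $\ker D$. So $Dh\mapsto\ell(h)$ is a well-defined positive linear functional on a subspace of $C(\mathcal Z)$ that contains a strictly positive function. By the M. Riesz extension theorem, it extends to a positive functional on $C(\mathcal Z)$, which is integration against a finite nonnegative measure $K$. This gives (8), a contradiction.

Subtracting a constant from $h$, we may assume $Th(z_0)=0$. The conditions (9) are open in $\mathcal H$. The subspace $C_c^\infty$ is dense in $\mathcal H$, so it meets the closed hyperplane $\{Th(z_0)=0\}$ in a dense subset. We may therefore take $h\in C_c^\infty$. The strict inequalities in Assumption 3.1(ii) are also open, and nonnegative functions can be approximated by nonnegative members of $C_c^\infty$. So we may take $\chi_\pm\in C_c^\infty$ as well.

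Let $d$ be given by Lemma B.1. Both $d$ and $\partial_yd$ are bounded and vanish for $y$ outside a fixed compact set. Hence $r=r^*+\eta d$ is positive and admissible for all small $\eta>0$. If $r^*$ has a continuous negative derivative, then $r$ is also decreasing in $y$ for small $\eta$. Finally,
$$\mu_r(z)-\mu^*(z)=\eta\,w(z)\,T(\tau d_z)(z)$$
is continuous in $z$ and equals $\eta\,w(z_0)\ell(h)<0$ at $z_0$. □

### C.5 Proof of Theorem 3.5

Throughout, we translate $K$ to a measure on $\mathcal Z-z_0$.

**(i)** With $k(s)=e^{\kappa(z_0)-\kappa(z_0+s)}$,
$$\frac{\Delta_{z_0+s}(y)}{f_{z_0}(y)}=k(s)\,\frac{e^{sy}-1}{s}+\frac{k(s)-1}{s}.$$
The function $k$ is bounded above and away from zero. The last term is bounded and does not depend on $y$. So (4) gives the stated form with $\Lambda=kK$. Conversely, the stated form gives (4) up to a multiple of $f_{z_0}$, and that multiple vanishes because both sides of (4) integrate to zero.

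Since $\tau'(y)=\int e^{sy}\Lambda(ds)$, the payoff determines $\Lambda$. Safety at every $z_0$ therefore holds exactly when $\Lambda$ is concentrated on $\bigcap_{z_0}(\mathcal Z-z_0)=\{0\}$.

**(ii)** Identity (4) reads
$$y\,g(y)=\int\frac{g(y-s)-g(y)}{s}\,K(ds). \tag{10}$$
Let $\phi$ be the characteristic function of $g$. By Fourier uniqueness, (10) is equivalent to
$$\phi'(\xi)=i\phi(\xi)\int\frac{e^{i\xi s}-1}{s}\,K(ds).$$
Since $\phi(0)=1$, this linear differential equation is equivalent to
$$\phi(\xi)=\exp\int\frac{e^{i\xi s}-1-i\xi s}{s^2}\,K(ds). \tag{11}$$

Kolmogorov's representation (Billingsley, 1995, Section 28) states that a mean-zero law of finite variance is infinitely divisible if and only if (11) holds for a finite nonnegative measure $K$ on $\mathbb R$. The measure is unique, and away from zero it is $s^2$ times the Lévy measure. This proves the first claim. Safety at every $z_0$ holds exactly when $K$ is concentrated at zero, which is the Gaussian case.

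**(iii)** The equivalence of (10) and (11) holds for finite measures on $\mathbb R$, because $\|\Delta_z\|_1\le\|g'\|_1$. This bound also justifies (8) for bounded $h$. So the sufficiency argument in C.4 applies unchanged.

For necessity, take $z_0=0$. Let $\varepsilon\sim g$ and $\sigma^2=\mathbb E\varepsilon^2$, so that $\ell(h)=\mathbb E\{\varepsilon h(\varepsilon)\}$.

*Step 1. If $h$ is bounded, $Dh>0$ on $\mathbb R$, and $(Th)'\ge0$ outside some interval $[-S,S]$, then $\ell(h)\ge0$.*

Center $h$ so that $Th(0)=0$. Define $d$ on $[-S,S]$ by Lemma B.1, using the monotone $\chi_\pm$ of Appendix B. For $z>S$ put $d_z=d_S-Td_S(z)$. Here $Td_S=Th-a\,T\chi_-$ for a constant $a>0$, so $Td_S$ is nondecreasing on $[S,\infty)$ and vanishes at $S$. For $z<-S$ put $d_z=d_{-S}-Td_{-S}(z)$. Here $Td_{-S}=Th+a'\,T\chi_+$ with $a'>0$, which is nondecreasing on $(-\infty,-S]$ and vanishes at $-S$.

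Thus $d$ is bounded and nonincreasing in $z$, with $Td_z(z)=0$ everywhere. For small $\eta>0$, the mechanism $r^*+\eta d$ is bounded and admissible. Safety at zero gives $\ell(h)\ge0$.

*Step 2. For $h\in C_c^\infty$, we have $\ell(h)\le\sigma^2\sup(Dh)^+$.*

Fix $c>\sup(Dh)^+$ and $S_0>4\|h\|_\infty/c$. Let $k_R(y)=R\arctan(y/R)$. As $R\to\infty$, $Dk_R\to1$ locally uniformly. So for large $R$ we have $cDk_R>Dh$ and $Dk_R\ge1/2$ on $[-S_0,S_0]$. For $|z|>S_0$, monotonicity of $Tk_R$ gives
$$c|z|\,Dk_R(z)\ge cS_0/2>2\|h\|_\infty\ge|z|\,|Dh(z)| .$$
Hence $D(ck_R-h)>0$ on $\mathbb R$.

For large $|z|$, $(Tk_R)'(z)$ is at least a positive multiple of $z^{-2}$, while $(Th)'(z)=\mathbb Eh'(z+\varepsilon)$ decays exponentially. Step 1 therefore applies to $ck_R-h$ and gives $\ell(h)\le c\,\ell(k_R)\le c\sigma^2$. Now let $c$ decrease to $\sup(Dh)^+$.

*Step 3.* By Step 2, $Dh\mapsto\ell(h)$ is well defined on the subspace $D(C_c^\infty)$ of $C_0(\mathbb R)$. It is dominated by the sublinear functional $G\mapsto\sigma^2\sup G^+$. A Hahn–Banach extension with the same domination is bounded and positive, so it is integration against a finite nonnegative measure $K$. This gives (8) on $C_c^\infty$, and hence (10) and (11). □

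### C.6 Proof of Proposition 4.1

Integrating $\mu_r\ge\mu^*$ against $\pi$ gives $V_1(\pi)\ge V^*(\pi)$, with equality at the admissible mechanism $r^*$. The displayed inequality follows from $V_1(\widehat\pi)\ge V^*(\widehat\pi)$ and $\widehat V(\widehat\pi)\ge\widehat V(\pi)$.

Under double monotonicity, $\tau$ and $r_z$ have nonpositive covariance under $f_z$. By (1) and (2), $\mu_r\le T\tau$. Equality holds for $r_z\equiv o(z)$, which is doubly monotone because $o=Tr^*$ is nonincreasing. Convex combinations of this mechanism and $r^*$ give all intermediate values. □

### C.7 Proof of Theorem 4.2

Write $x_j=r_{z_j}(1)$. Equation (1) says that $r_{z_j}(0)=v_j-t_jx_j$. With $G_j(x)=(v_{j+1}-v_j+t_jx)/t_{j+1}$, admissibility is equivalent to
$$G_j(x_j)\le x_{j+1}\le x_j\quad(j<J),\qquad x_J\ge0,\qquad t_Jx_J\le v_J. \tag{12}$$
Each $G_j$ is increasing, and $G_j(x)\le x$ if and only if $x\ge s_j$.

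Any solution of (12) has $x_j\ge s_j$ for $j<J$, and hence $x_j\ge\bar s_j$ for all $j$. Induction gives $x_j\ge\underline x_j$. In particular, $t_J\underline x_J\le v_J$ is necessary.

Conversely, $\underline x_j\ge\bar s_j\ge\max(s_j,\bar s_{j+1})$ for $j<J$. Both terms defining $\underline x_{j+1}$ are therefore at most $\underline x_j$. So $\underline x$ satisfies (12) whenever $t_J\underline x_J\le v_J$. The probability bound follows from (2).

If an SV fit exists, then $v_j=r^*(0)+t_jr^*(1)$. Every $s_j$, and hence every $\underline x_j$, then equals $r^*(1)$. □

### C.8 Proof of Theorem 4.3

The first display in C.2 needs no regularity, so (5) always holds. Jensen's inequality gives (6), and Markov's inequality gives (7). If an SV fit exists, then $\Psi(z)=\log\int r^*(y)b(y)e^{zy}dy$ is convex. At an interior point, the supremum in (6) is then $\Psi'(z_0)$, which is the fitted mean.

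*Sharpness of (7).* Let $p>0$ be smaller than the right side of (7), so that $p<1$. For small $\gamma>0$,
$$G(s)=e^{\Psi(z_0-s)-\Psi(z_0)}-p\,e^{-s(c-\gamma)}$$
is positive and $C^1$ on $[0,z_0-z_-]$, with $G(0)=1-p$. So $G(s)\ge(1-p)e^{-Ns}$ for $N\ge\max|G'/G|$. The law
$$p\,\mathrm{Unif}[c-\gamma,c]+(1-p)\,\mathrm{Unif}[N,N+1]$$
therefore satisfies (5) and gives mass at least $p$ to $(-\infty,c]$. Theorem 3.2 completes the argument.

*Sharpness of (6).* Total variation does not control means, so we use a direct construction. Fix $m>\underline m(z_0)$ and $\gamma>0$. Let $h$ be the multiple of $\mathbb I_{[m,m+\gamma]}$ with $Th(z_0)=o(z_0)$, and put $q=Th/o$. Then $(\log q)'\ge m-\Psi'$, and so
$$q(z)\le e^{-\{m-\underline m(z_0)\}(z_0-z)}\qquad(z\le z_0).$$
Since $m>\underline m(z_0)\ge\Psi'(z_0)$, the function $q$ is increasing on some interval $[z_0-\delta,z_0+\delta]\subseteq\mathcal Z$.

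For $0<\eta<1$, define
$$t(z)=\begin{cases}1-(1-\eta)q(z),&z\le z_0,\\ \eta^{\{1-(z-z_0)/\delta\}^+},&z\ge z_0.\end{cases}$$
This function is continuous and piecewise $C^1$, with $0<t\le1$ and $t(z_0)=\eta$. The function $(1-t)/q$ is constant up to $z_0$, nonincreasing on $[z_0,z_0+\delta]$, and zero afterwards.

On $[z_-,z_0-\delta]$, the function $t\ge1-q$ is bounded away from zero uniformly in $\eta$. On $[z_0-\delta,z_0]$, we have $t'\le0$. Hence $(\log t)'\le C+\delta^{-1}\log(1/\eta)$ on $\mathcal Z$, with $C\geq 0$ independent of $\eta$.

Let $N=C+\delta^{-1}\log(1/\eta)+\max\Psi'$ and $\chi=\mathbb I_{[N,N+1]}$. Since $\{\log(T\chi/o)\}'\ge N-\Psi'$, the function $t\,o/T\chi$ is nonincreasing. Therefore
$$r_z(y)=\frac{1-t(z)}{q(z)}\,h(y)+\frac{t(z)\,o(z)}{T\chi(z)}\,\chi(y)$$
is nonnegative, is nonincreasing in $z$, and satisfies (1). Its mean rejected outcome at $z_0$ is at most $(1-\eta)(m+\gamma)+\eta(N+1)$, which tends to $m+\gamma$ as $\eta\to0$. Letting $\gamma\downarrow0$ and $m\downarrow\underline m(z_0)$ proves sharpness. □
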